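# An Exact Graph Condition for the Modularity of Non-Monotone Inductive Definitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ID-logic, a simultaneous inductive definition need not be equivalent to the conjunction of its parts. The Modularity theorem of Denecker and Ternovska, like its later algebraic generalisation, obtains the equivalence under a hypothesis that excludes every cycle of dependencies between domain atoms of different parts. We determine exactly which decompositions are correct for all definitions that conform to a given signed dependency graph on domain atoms.

For disjoint modules, the condition is that no simple cycle with an even number of negative edges meets two modules, and that no infinite simple path changes module infinitely often. Odd cycles may therefore be cut. Neither totality nor a finite domain is assumed, and the same condition governs three-valued well-founded models. We also find the exact graph condition for overlapping modules and, for disjoint modules, the exact graph condition under which totality passes from the modules to the whole. On finite graphs, checking these conditions is coNP-complete.

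## 1. Introduction

Inductive definitions are used to specify relations in mathematics, databases and knowledge representation. ID-logic [Denecker and Ternovska 2005] adds them to classical logic and interprets them by the well-founded semantics [Van Gelder et al. 1991]. Large definitions are usually written and analysed in parts. One therefore needs to know when $\Delta=\Delta_1\cup\dots\cup\Delta_n$ has the same models as $\Delta_1\land\dots\land\Delta_n$.

Consider three processes that share a resource. Process 0 runs at time 0. At later times, a process runs if it did not run at the previous moment and its neighbour is not running now. With indices modulo 3, the rules over the natural numbers are

$$
R_0(0)\leftarrow \mathbf t,\qquad
\forall x\,\big(R_i(s(x))\leftarrow \neg R_i(x)\land\neg R_{i+1}(s(x))\big)\quad(i=0,1,2).
\tag{1}
$$

It is natural to make one module for each process. But for every $n\ge1$ the atoms $R_0[n],R_1[n],R_2[n]$ depend on each other cyclically, so the Modularity theorem of Denecker and Ternovska does not apply. The decomposition is nevertheless correct, because each of these cycles passes through an odd number of negations.

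This paper makes three contributions.

- We give a condition on a signed dependency graph and a family of modules which holds if and only if the decomposition is correct for every definition conforming to the graph (Theorem 5.7). The modules may overlap and may be infinitely many, and the well-founded model may be three-valued.
- For disjoint modules, we express this condition by cycles and infinite paths (Theorem 5.10). We also find a different condition, exact in the same sense, for the preservation of totality (Theorem 5.12).
- We show that the order condition of Denecker and Ternovska is precisely the conjunction of these two conditions. We also characterise the graphs that guarantee equivalence with the completion, and determine the complexity of the modularity and totality conditions on finite graphs (Section 6).

The main result is Theorem 5.7. It contains the Modularity theorem of Denecker and Ternovska and, unlike the generalisation of Vennekens et al. [2006], it admits cyclic dependencies between modules. Its necessity half concerns the class of all definitions conforming to a graph. A particular definition may decompose for reasons that its graph does not show, but no criterion that uses only the graph and the modules can admit further decompositions.

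Section 2 reviews earlier work and outlines the method. Section 3 fixes notation, and Section 4 introduces signed reductions. Section 5 contains the modularity and totality theorems, and Section 6 treats special cases.

## 2. Formal Study of Modularity

### 2.1 Splitting along a Well-Founded Order

Denecker and Ternovska [2005] call $\{\Delta_1,\dots,\Delta_n\}$ a *reduction partition* if the domain atoms carry a pre-well-order such that each body depends only on atoms below or equivalent to its head, and equivalent defined atoms belong to the same $\Delta_i$. They prove that if, in addition, every $\Delta_i$ is total, then $\Delta$ is total and equivalent to the conjunction.

Vennekens et al. [2006, Corollary 3.12] split the well-founded fixpoint of any approximation on a product lattice that is stratified over a well-founded index set. Vennekens and Denecker [2005] apply this theory to ID-logic. It needs no totality assumption and handles three-valued models, so those two features are not in themselves new here. It still places mutually dependent atoms in one stratum. We weaken that hypothesis for definitions, and make no claim about arbitrary lattices.

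### 2.2 Symmetric Splitting

For stable models, only positive dependencies restrict splitting [Oikarinen and Janhunen 2008; Ferraris et al. 2009]. Harrison and Lifschitz [2016] showed that in the infinite case one must also exclude positive walks that change module infinitely often. We borrow two things from their paper: the counterexample built on an infinite path, and the device of passing to a successor-closed set inside one module.

Their criterion is not sound for ID-logic. The formula $\{P\leftarrow\neg Q\}\land\{Q\leftarrow\neg P\}$ has two models, while the union of the two definitions has none.

### 2.3 Even and Odd Cycles

The role of parity in a single program is well known. A finite program without even cycles has at most one stable model and a unique partial stable model; see You and Yuan [1994], Lin and Zhao [2004] and Trinh et al. [2025]. Those uniqueness results forbid even cycles everywhere, whereas we allow them inside modules. Asking what a graph guarantees for all programs of its shape follows the study of structural totality by Papadimitriou and Yannakakis [1997].

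### 2.4 A Preview of the Method

When a structure cannot be reached by well-founded induction, we extract a certificate of this fact, called an obstruction. Obstructions play the role that unfounded sets play for stable models, and can be viewed as duals of justifications [Denecker et al. 2015].

An obstruction gives a subgraph of the dependency graph whose signs agree with the structure, so that all its cycles are even. Every non-empty successor-closed part of this subgraph is again an obstruction. Hence modularity holds if such a part can always be found inside a module. A subgraph for which this fails can be turned into a counterexample.

## 3. Preliminaries

### 3.1 Preliminaries from ID-Logic

A definition $\Delta$ is a finite set of rules $\forall\bar x\,(P(\bar t)\leftarrow\psi)$ with first-order bodies. Predicates occurring in heads are *defined*, and the other symbols are *open*. The rules for $P$ are merged in the usual way into one rule with body $\varphi_P(\bar x)$.

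We fix the defined predicates and a domain. Let $V$ be the set of defined domain atoms $P[\bar a]$; we denote its elements by $p,q$. A *definition on $V$* is a definition of these predicates together with a structure, on this domain, for its open symbols. Extensions of that structure are identified with subsets of $V$.

For $I,J\subseteq V$, let $T(I,J)$ be the set of atoms whose body holds when positive occurrences of defined predicates are read in $I$ and negative ones in $J$. The operator $T$ is monotone in $I$ and anti-monotone in $J$. Pairs are ordered by precision: $(I,J)\le(I',J')$ if $I\subseteq I'$ and $J'\subseteq J$. The *well-founded model* of $\Delta$ is the least fixpoint of

$$(I,J)\mapsto\big(\mathrm{lfp}\,T(\cdot,J),\ \mathrm{lfp}\,T(\cdot,I)\big).$$

If it has the form $(M,M)$, then $\Delta$ is *total* and $M\models\Delta$. Otherwise $\Delta$ has no model.

A *partial structure* is a pair $N=(I,J)$ with $I\subseteq J$. We view it as the map with value $\mathbf t$ on $I$, $\mathbf u$ on $J\setminus I$ and $\mathbf f$ elsewhere. Atoms with value $\mathbf t$ or $\mathbf f$ are *decided*. We write $N[U:v]$ for the result of giving the value $v$ to all atoms of $U$, and we identify $M$ with the two-valued structure $(M,M)$.

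The value $\varphi_p^N$ of the body of $p$ is $\mathbf t$ if $p\in T(I,J)$, is $\mathbf f$ if $p\notin T(J,I)$, and is $\mathbf u$ otherwise. This is Kleene's evaluation. It is monotone: if $K\le N$ and $\varphi_p^K\neq\mathbf u$, then $\varphi_p^N=\varphi_p^K$.

### 3.2 Modules and Inductions

A *module* is a set $W\subseteq V$. Its rules are evaluated with the other atoms as input. Formally, given a partial structure $N=(I,J)$ and $X,Y\subseteq W$, put

$$
\begin{aligned}
T^l(X,Y)&=W\cap T\big(X\cup(I\setminus W),\,Y\cup(J\setminus W)\big),\\
T^u(Y,X)&=W\cap T\big(Y\cup(J\setminus W),\,X\cup(I\setminus W)\big).
\end{aligned}
$$

Let $(X^*,Y^*)$ be the least fixpoint of

$$(X,Y)\mapsto\big(\mathrm{lfp}\,T^l(\cdot,Y),\ \mathrm{lfp}\,T^u(\cdot,X)\big),\tag{2}$$

and let $\mathit{WF}_W(N)$ agree with $(X^*,Y^*)$ on $W$ and with $N$ elsewhere. We write $N\models\Delta_W$ if $\mathit{WF}_W(N)=N$. The module is *total* if $\mathit{WF}_W(M)$ is two-valued for every two-valued $M$.

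We abbreviate $N\models\Delta_V$ to $N\models\Delta$; it says that $N$ is the well-founded model. Suppose that $\Delta_i$ consists of all rules for some of the defined predicates, and that $W$ is the set of their atoms. For two-valued $M$, both $T^l$ and $T^u$ are then the operator of $\Delta_i$. So $M\models\Delta_W$ means exactly that $M\models\Delta_i$ in ID-logic.

A *$W$-step* from a partial structure $K$ is one of the following:

- a *true step* to $K[\{p\}:\mathbf t]$, where $p\in W$ is undecided and $\varphi_p^K=\mathbf t$;
- a *false step* to $K'=K[U:\mathbf f]$, where $U\subseteq W$ is a non-empty set of undecided atoms and $\varphi_p^{K'}=\mathbf f$ for all $p\in U$.

A *$W$-induction* is a sequence $(K_\xi)_{\xi\le\lambda}$ that proceeds by $W$-steps and takes least upper bounds at limits. It is *terminal* if no $W$-step applies to $K_\lambda$. Every induction extends to a terminal one.

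The next lemma is the characterisation of the well-founded model by Denecker and Vennekens [2007]. We include a proof because our inputs are three-valued.

**Lemma 3.1.** *Every terminal $W$-induction from $N[W:\mathbf u]$ ends in $\mathit{WF}_W(N)$.*

*Proof.* We represent stages by their restrictions $(X,Y)$ to $W$. First we show by induction that every stage satisfies $(X,Y)\le(X^*,Y^*)$. The initial and limit cases are clear. A true step adds an atom of $T^l(X,Y)\subseteq T^l(X^*,Y^*)=X^*$. For a false step with set $U$,

$$T^u(Y^*\setminus U,X^*)\subseteq T^u(Y^*,X^*)\cap T^u(Y\setminus U,X)\subseteq Y^*\setminus U.$$

As $Y^*$ is the least pre-fixpoint of $T^u(\cdot,X^*)$, it is disjoint from $U$.

Now let $(X,Y)$ be the last stage. By monotonicity, every decided atom of $W$ has the value of its body. Since no true step applies, we have $T^l(X,Y)\subseteq X$ as well as $T^u(Y,X)\subseteq Y$. Hence $\mathrm{lfp}\,T^l(\cdot,Y)\subseteq X$, and $Z:=\mathrm{lfp}\,T^u(\cdot,X)\subseteq Y$.

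If $p$ is made true at a stage $(X',Y')$ with $X'\subseteq Z$, then $X\subseteq Y'$ gives $p\in T^l(X',Y')\subseteq T^u(Z,X)=Z$. By induction, $X\subseteq Z$. So the atoms of $Y\setminus Z$ are undecided. If there were any, $T^u(Z,X)=Z$ would allow a false step. Thus $Z=Y$, the pair $(X,Y)$ is a pre-fixpoint of (2), and $(X^*,Y^*)\le(X,Y)$. ∎

**Lemma 3.2.** *Let $N$ be the well-founded model and let $N'\ge N$ be a partial structure. Some $W$-induction leads from $N'[W:\mathbf u]$ to the structure that agrees with $N$ on $W$ and with $N'$ elsewhere.*

*Proof.* Take a $V$-induction from the wholly undecided structure to $N$, and overwrite each stage outside $W$ by $N'$. This only increases precision. So each step becomes a $W$-step or a repetition. Delete the repetitions. ∎

### 3.3 Preliminaries from Graph Theory

A *signed graph* is a directed graph whose edges are positive or negative. Loops are allowed, as are two edges of opposite sign with the same ends. Subgraphs need not be induced.

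*Cycles* are directed and simple. A cycle is *even* if it has an even number, possibly zero, of negative edges. A *ray* is an infinite walk $p_0\to p_1\to\cdots$ without repeated vertices. A set of vertices is *closed* in a graph if no edge of that graph leaves it.

**Lemma 3.3.** *Let $E$ be a set of edges of a non-empty graph $H$. Suppose that no edge of $E$ lies on a cycle, and that an edge of $E$ can be reached from every vertex. Then some ray of $H$ has infinitely many edges in $E$.*

*Proof.* Choose any vertex $v_0$. Given $v_k$, choose a simple path $\pi_k$, possibly of length zero, from $v_k$ to the source of an edge $e_k\in E$. Let $v_{k+1}$ be the target of $e_k$. If $\pi_j$ and $\pi_k$ shared a vertex for some $j<k$, then $e_j$ would lie on a closed walk, and hence on a cycle. So $\pi_0e_0\pi_1e_1\cdots$ is a ray. ∎

## 4. Signed Reduction Relations

A reduction relation in the sense of Denecker and Ternovska records the atoms on which a body may depend. We also record the polarity of the dependence. For a signed graph $G$ on $V$, let $G^+(p)$ and $G^-(p)$ be the sets of targets of the positive and the negative edges leaving $p$.

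**Definition 4.1 (signed reduction).** The graph $G$ is a *signed reduction* of a definition on $V$ if, for every $p$, whether $p\in T(I,J)$ is determined by $I\cap G^+(p)$ and $J\cap G^-(p)$. We then also say that the definition *conforms to* $G$.

The usual dependency graph of a ground program is a signed reduction. A reduction relation $\prec$ also gives one: put edges of both signs from $p$ to $q$ whenever $q\prec p$.

The *literal* $\ell_e$ of an edge $e$ with target $q$ is $q$ if $e$ is positive and $\neg q$ if $e$ is negative. Its value in $K$ is written $\ell_e^K$.

**Proposition 4.2 (transfer).** *Let $\Delta$ conform to $G$, let $K,K'$ be partial structures, and let $\varphi_p^K=v\ne\mathbf u$. If every edge $e$ leaving $p$ with $\ell_e^K=v$ also has $\ell_e^{K'}=v$, then $\varphi_p^{K'}=v$.*

*Proof.* Write $K=(I,J)$ and $K'=(I',J')$. If $v=\mathbf t$, then

$$p\in T\big(I\cap G^+(p),\ J\cup(V\setminus G^-(p))\big)\subseteq T(I',J').$$

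If $v=\mathbf f$, then

$$p\notin T\big(J\cup(V\setminus G^+(p)),\ I\cap G^-(p)\big)\supseteq T(J',I').$$

In each line, the first assertion follows from Definition 4.1. The inclusion follows from the hypothesis and the monotonicity properties of $T$. ∎

All our counterexamples come from one construction. Let $H$ be a subgraph of $G$, and let $c$ colour its vertices with $\mathbf t$ and $\mathbf f$. The *test definition* of $(H,c)$ gives an atom $p$ the following body:

- $\bigvee_e\ell_e$ if $c(p)=\mathbf t$, and $\bigwedge_e\ell_e$ if $c(p)=\mathbf f$, where $e$ ranges over the edges of $H$ leaving $p$;
- $\mathbf f$ if $p$ is not a vertex of $H$.

It conforms to $G$. It is a definition on $V$ even when $H$ is infinite. To see this, take for each defined predicate $P$ the universal closures of the rules

$$
\begin{aligned}
P(\bar x)&\leftarrow D_P(\bar x)\land\textstyle\bigvee_Q\exists\bar y\,\big[(E^+_{PQ}(\bar x,\bar y)\land Q(\bar y))\lor(E^-_{PQ}(\bar x,\bar y)\land\neg Q(\bar y))\big],\\
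P(\bar x)&\leftarrow C_P(\bar x)\land\textstyle\bigwedge_Q\forall\bar y\,\big[(E^+_{PQ}(\bar x,\bar y)\supset Q(\bar y))\land(E^-_{PQ}(\bar x,\bar y)\supset\neg Q(\bar y))\big].
\end{aligned}
$$

Here $Q$ ranges over the defined predicates. The open predicates $E^\pm_{PQ}$ list the edges of $H$, while $D_P$ and $C_P$ list the vertices coloured $\mathbf t$ and $\mathbf f$, respectively.

A colouring of $H$ is *consistent* if positive edges join equal colours and negative edges join different colours.

**Lemma 4.3.** *Suppose that every vertex of $H$ has an outgoing edge in $H$. Let $\Delta$ be the test definition of $(H,c)$.*

*(a) In a $V$-induction from the wholly undecided structure, the first step that decides a vertex of $H$, if there is one, is a false step. Every vertex of $H$ in its set $U$ has a positive $H$-edge into $U$.*

*Suppose further that $W$ contains no non-empty closed set of $H$.*

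*(b) If $c$ is consistent, the two-valued structure $M=c^{-1}(\mathbf t)$ satisfies $\Delta_W$.*

*(c) If every vertex of $H$ has exactly one outgoing edge in $H$, the module $W$ is total.*

*Proof.* (a) Before this step, all literals of $H$ are undecided, and hence so are the bodies of its vertices. So the step is a false step. Afterwards, the body of each vertex in $U$ contains a false literal. That literal can only be an atom of $U$.

(b) Start from $M[W:\mathbf u]$, and make the atoms of $W$ outside $H$ false. From every vertex of $H$ in $W$, some walk in $H$ leaves $W$, since otherwise the reachable vertices would form a closed subset of $W$. Treat these vertices in a well-order of non-decreasing distance to $V\setminus W$. When $p$ is treated, one of its successors already has its colour as its value. By consistency the corresponding literal has value $c(p)$, and then so has the body of $p$. So a step gives $p$ the value $c(p)$. This induction ends in $M$, and Lemma 3.1 applies.

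(c) For any two-valued input, the same order decides all of $W$, because the body of each vertex of $H$ is a single literal. ∎

## 5. Modularity

### 5.1 Covers of Definitions

A *cover* is a family $\mathcal W$ of modules whose union is $V$. It is a *partition* if the modules are pairwise disjoint. One direction of modularity needs no hypothesis. For two-valued structures it is the Decomposition theorem of Denecker and Ternovska.

**Theorem 5.1 (decomposition).** *If $N\models\Delta$, then $N\models\Delta_W$ for every module $W$.*

*Proof.* Lemma 3.2 with $N'=N$ gives a $W$-induction from $N[W:\mathbf u]$ to $N$. It is terminal because no $V$-step applies to $N$. ∎

The converse can fail even when every cycle lies inside a module.

**Example 5.2.** Let $\Delta=\{P\leftarrow Q\lor R,\ Q\leftarrow P,\ R\leftarrow P\}$, with modules $\{P,Q\}$ and $\{P,R\}$. The structure $\{P,Q,R\}$ satisfies both modules, but the only model of $\Delta$ is $\emptyset$.

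### 5.2 Safe Covers

**Definition 5.3 (safe cover).** A *snare* of $G$ is a non-empty subgraph $H$ with a consistent colouring such that no infinite walk of $H$ consists only of vertices coloured $\mathbf f$. A cover $\mathcal W$ is *safe for $G$* if, for every snare $H$, some non-empty closed set of $H$ is contained in a module of $\mathcal W$.

The two colours are treated differently because the semantics allows atoms to be false on circular grounds, but not to be true on circular grounds.

**Theorem 5.4 (composition).** *Let $\Delta$ conform to $G$, and let $\mathcal W$ be safe for $G$. If a partial structure $N$ satisfies $\Delta_W$ for all $W\in\mathcal W$, then $N\models\Delta$.*

The proof rests on a description of the structures that an induction can reach.

**Definition 5.5 (obstruction).** An *obstruction* for $N$ is a non-empty set $S$ of atoms decided by $N$, together with sets $h(p)\subseteq S$ for $p\in S$, such that:

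- (O1) $\varphi_p^{N[h(p):\mathbf u]}\ne N(p)$ for all $p\in S$;
- (O2) there is no infinite sequence $p_0,p_1,\dots$ of atoms of $S$, all false in $N$, with $p_{k+1}\in h(p_k)$ for all $k$.

**Lemma 5.6.** *Some $W$-induction leads from $N[W:\mathbf u]$ to $N$ if and only if $N$ has no obstruction $(S,h)$ with $S\subseteq W$.*

*Proof.* Suppose that both the induction and the obstruction exist. All stages are $\le N$. Consider the first step, from $K$ to $K'$, that decides an atom of $S$.

If it makes $p$ true, then $K\le N[h(p):\mathbf u]$. So the body of $p$ is true in $N[h(p):\mathbf u]$, contrary to (O1). If it makes $U$ false, then by (O2) some $p\in U\cap S$ has $h(p)\cap U=\emptyset$. Then $K'\le N[h(p):\mathbf u]$, so the body of $p$ is false in $N[h(p):\mathbf u]$, again contrary to (O1).

Conversely, suppose that there is no such induction. Starting from $N[W:\mathbf u]$, perform $W$-steps with results $\le N$ for as long as possible. The last stage is $N[S:\mathbf u]$ for a non-empty set $S\subseteq W$ of atoms decided by $N$.

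For $p\in S$ true in $N$, put $h(p)=S$. Then (O1) holds for $p$, since no true step is available for it.

Enumerate the atoms of $S$ that are false in $N$ by transfinite recursion. Let $U_\alpha$ be the set of those not chosen before stage $\alpha$, and suppose that it is non-empty. Passing from $N[S:\mathbf u]$ to $N[S\setminus U_\alpha:\mathbf u]$ is not a false step. So we can choose $p_\alpha\in U_\alpha$ whose body is not false in the latter structure. Put $h(p_\alpha)=S\setminus U_\alpha$. This gives (O1). The false atoms in $h(p_\alpha)$ have indices below $\alpha$, which gives (O2). ∎

*Proof of Theorem 5.4.* By Lemma 3.1, for each $W\in\mathcal W$ a terminal $W$-induction leads from $N[W:\mathbf u]$ to $N$. So no $W$-step applies to $N$ and, by Lemma 5.6, no obstruction for $N$ lies in $W$.

First we show that $N$ has no obstruction at all. Suppose that $(S,h)$ is one. Let $H$ have vertex set $S$, coloured by $N$. Its edges are the edges $e$ of $G$ from some $p\in S$ into $h(p)$ that satisfy $\ell_e^N=N(p)$. The colouring is consistent, and by (O2) the graph $H$ is a snare. Hence some non-empty closed set $C$ of $H$ lies in a module.

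For $p\in C$, let $h'(p)\subseteq C\cap h(p)$ be the set of $H$-successors of $p$. Then $(C,h')$ inherits (O2). To check (O1), let $v=N(p)$ and suppose that $\varphi_p^{N[h'(p):\mathbf u]}=v$. Consider an edge $e$ of $G$ from $p$ to $q$ whose literal has value $v$ in $N[h'(p):\mathbf u]$. Then $\ell_e^N=v$ and $q\notin h'(p)$. By the definition of $H$, it follows that $q\notin h(p)$. So $\ell_e$ has value $v$ in $N[h(p):\mathbf u]$ too. Proposition 4.2 now contradicts (O1) for $(S,h)$. Thus $(C,h')$ is an obstruction inside a module, which is impossible.

By Lemma 5.6, some $V$-induction therefore leads from the wholly undecided structure to $N$. It remains to show that it is terminal. A true step from $N$ would be a $W$-step for any module $W$ containing its atom, so there is none.

Suppose that a false step with set $U$ applies to $N$. Take the positive edges of $G$ inside $U$, and colour all of $U$ with $\mathbf t$. This is a snare, so one of its non-empty closed sets $C$ lies in a module $W$. Let $p\in C$. An edge leaving $p$ whose literal is false in $N[U:\mathbf f]$ either ends outside $U$, or is positive and ends in $C$. In both cases its literal is false in $N[C:\mathbf f]$. By Proposition 4.2, $\varphi_p^{N[C:\mathbf f]}=\mathbf f$. So making $C$ false is a $W$-step from $N$, a contradiction.

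Hence the induction is terminal, and Lemma 3.1 gives $N\models\Delta$. ∎

**Theorem 5.7 (modularity).** *For a signed graph $G$ on $V$ and a cover $\mathcal W$, the following are equivalent.*

*(a) $\mathcal W$ is safe for $G$.*

*(b) For every definition $\Delta$ on $V$ conforming to $G$ and every partial structure $N$,*

$$N\models\Delta\quad\text{iff}\quad N\models\Delta_W\ \text{ for all }W\in\mathcal W.$$

*(c) This equivalence holds for every such $\Delta$ and every two-valued $N$.*

*Proof.* Theorems 5.1 and 5.4 show that (a) implies (b), and (b) contains (c).

Suppose that (a) fails, and let $(H,c)$ be a snare with no non-empty closed set inside a module. Every vertex has an outgoing edge in $H$, since otherwise it would form a closed set inside a module. Let $\Delta$ be the test definition and let $M=c^{-1}(\mathbf t)$. By Lemma 4.3(b), $M$ satisfies every $\Delta_W$.

If $M\models\Delta$, some $V$-induction leads from the wholly undecided structure to $M$. Lemma 4.3(a) then gives a non-empty set of vertices coloured $\mathbf f$, each with an $H$-edge into that set. This yields an infinite walk coloured $\mathbf f$, which a snare does not have. So (c) fails. ∎

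For formulas of ID-logic, the theorem has the following consequence.

**Corollary 5.8.** *Let $\Delta=\Delta_1\cup\dots\cup\Delta_n$, where each $\Delta_i$ contains all rules of $\Delta$ for the predicates that it defines. Let $T_{\rm o}$ be a theory over the open symbols of $\Delta$. Suppose that in each model of $T_{\rm o}$, the corresponding cover is safe for some signed reduction of $\Delta$. Then $T_{\rm o}\cup\{\Delta\}$ and $T_{\rm o}\cup\{\Delta_1,\dots,\Delta_n\}$ have the same models.*

**Example 5.9.** Overlapping modules can safely cut a strongly connected graph all of whose cycles are even. Let $G$ have positive edges $P\rightleftarrows Q$ and $R\rightleftarrows S$, and negative edges $Q\rightleftarrows R$. Take the modules $\{P,Q,R\}$ and $\{Q,R,S\}$.

A minimal non-empty closed set of a snare is strongly connected. If it contained both $P$ and $S$, the snare would have all six edges, and one of the two positive cycles would be coloured $\mathbf f$. So the set lies in a module, and the cover is safe.

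### 5.3 Safe Partitions

Given a partition, call an edge *crossing* if its ends lie in different modules. Consider the following condition.

> **(Mod)** No even cycle of $G$ has a crossing edge, and no ray of $G$ has infinitely many crossing edges.

**Theorem 5.10 (modularity for partitions).** *For a signed graph $G$ on $V$ and a partition $\mathcal W$, the following are equivalent.*

*(a) Condition (Mod) holds.*

*(b) $\mathcal W$ is safe for $G$.*

*(c) For every definition on $V$ that conforms to $G$ and has total modules, at most one two-valued structure satisfies all the modules.*

Thus (Mod) is necessary and sufficient for the equivalences in Theorem 5.7. By (c), it stays necessary if one retains the totality hypothesis of Denecker and Ternovska.

*Proof.* Assume (a), and let $H$ be a snare. Its colouring is consistent, so all its cycles are even. Hence no crossing edge lies on a cycle of $H$. By Lemma 3.3 and the condition on rays, there is a vertex from which no crossing edge can be reached in $H$. The vertices reachable from it form a closed set inside one module. This proves (b).

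By Theorem 5.4, (b) implies (c).

If (a) fails, let $H$ be a cycle or ray that violates it. No non-empty closed set of $H$ lies in a module. The graph $H$ has two consistent colourings. Their test definitions have the same bodies, since each vertex has just one outgoing edge. By Lemma 4.3(b) and (c), the modules are total and both colourings give structures satisfying all of them. So (c) fails. ∎

**Example 5.11.** In the natural numbers, definition (1) conforms to the graph with negative edges from $R_i[n+1]$ to $R_i[n]$ and to $R_{i+1}[n+1]$. Every cycle has three negative edges. There are no rays, since each atom reaches only finitely many others. Hence (1) is equivalent, in the natural numbers, to the conjunction of its three modules.

The definition has a model. If only process $i$ runs at time $n$, one derives in turn $\neg R_i[n+1]$, $R_{i-1}[n+1]$ and $\neg R_{i-2}[n+1]$. On the other hand, changing $R_{i+1}[n+1]$ alone can change the body of $R_i[n+1]$. So every reduction relation contains the cycles, and the partition is not a reduction partition.

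### 5.4 Totality

Denecker and Ternovska obtain modularity by first proving that total modules form a total definition. That property has its own exact condition.

> **(Tot)** No cycle of $G$ has both a crossing edge and a negative edge (possibly the same edge). No ray of $G$ has both infinitely many crossing edges and infinitely many negative edges.

**Theorem 5.12 (totality).** *A partition $\mathcal W$ satisfies (Tot) if and only if every definition on $V$ that conforms to $G$ and has total modules is total.*

*Proof.* Assume (Tot), and let $\Delta$ conform to $G$ and have total modules. Let $N$ be its well-founded model, and suppose that the set $S$ of undecided atoms is non-empty. We shall find a step from $N$, contradicting Lemma 3.1.

Put $M=N[S:\mathbf f]$. For each module $W$, Lemma 3.2 gives a $W$-induction from $M[W:\mathbf u]$ to $M[S\cap W:\mathbf u]$. Extend it to a terminal one. As $W$ is total, every $p\in S\cap W$ receives a value $c(p)$, at a step with some ordinal index $r(p)$. Let $K_p$ be the stage just before that step if $c(p)=\mathbf t$, and the stage just after it if $c(p)=\mathbf f$. Then $\varphi_p^{K_p}=c(p)$. Moreover, $K_p$ agrees with $N$ outside $S$ and is false on $S\setminus W$.

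Let $H$ have vertex set $S$, and let it contain the edges $e$ of $G$ from $p\in S$ to $q\in S$ with $\ell_e^{K_p}=c(p)$. If such an edge is not crossing, then $q$ is decided in $K_p$, so $r(q)\le r(p)$. Equality requires that $p$ and $q$ are made false together, and then the edge is positive.

Hence every cycle of $H$ with a negative edge has a crossing edge. Likewise, every ray of $H$ with infinitely many negative edges has infinitely many crossing edges. By (Tot), $H$ has no such cycles or rays. Lemma 3.3, applied to the negative edges, therefore gives a non-empty closed set $C$ of $H$ whose vertices have only positive outgoing edges in $H$.

Suppose first that $c(p)=\mathbf t$ for some $p\in C$, and choose such a $p$ with $r(p)$ least. An $H$-edge from $p$ would end in some $q\in C$ that is true in $K_p$. This $q$ would lie in the module of $p$, with $c(q)=\mathbf t$ and $r(q)<r(p)$. So there is no such edge. Every edge of $G$ leaving $p$ whose literal is true in $K_p$ therefore ends outside $S$. Proposition 4.2 gives $\varphi_p^N=\mathbf t$, and a true step applies to $N$.

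Otherwise $c$ is $\mathbf f$ throughout $C$. For $p\in C$, an edge leaving $p$ whose literal is false in $K_p$ either ends outside $S$, or is positive and ends in $C$. Proposition 4.2 gives $\varphi_p^{N[C:\mathbf f]}=\mathbf f$, and a false step applies to $N$. This proves that $\Delta$ is total.

Conversely, let $H$ be a cycle or ray violating (Tot), and take its test definition for any colouring. The modules are total by Lemma 4.3(c). If the definition were total, Lemma 4.3(a) would give an infinite walk of positive edges in $H$. But every infinite walk of $H$ passes through a negative edge. ∎

**Example 5.13.** Neither condition implies the other. With the obvious graphs, the partition $\{P\leftarrow Q\},\{Q\leftarrow P\}$ satisfies (Tot) but not (Mod). The partition $\{P\leftarrow\neg Q\},\{Q\leftarrow P\}$ satisfies (Mod) but not (Tot).

## 6. Some Familiar Cases

### 6.1 Reduction Partitions

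**Theorem 6.1.** *For a signed graph $G$ and a partition, the following are equivalent.*

*(a) Both (Mod) and (Tot) hold.*

*(b) There is a pre-well-order $\preceq$ on $V$ such that $q\preceq p$ for every edge from $p$ to $q$, and equivalent atoms lie in the same module.*

*Proof.* Under (b), no edge ascends and every crossing edge descends strictly. So a cycle has no crossing edge and a ray has only finitely many. This gives (a).

Assume (a). Every cycle is even or has a negative edge, so no crossing edge lies on a cycle. No infinite walk crosses infinitely often, for Lemma 3.3, applied to the subgraph that it traverses, would give a ray violating (Mod).

Hence the relation "$q$ is reached from $p$ by a walk with a crossing edge" is well-founded. Let $\rho$ be its ordinal rank function. Then $\rho$ does not increase along edges, and it decreases along crossing edges. Put $q\preceq p$ if $\rho(q)<\rho(p)$, or if $\rho(q)=\rho(p)$ and the two atoms lie in the same module. This relation satisfies (b). ∎

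Statement (b) is the order condition of a reduction partition, restricted to defined atoms. Theorems 5.7, 5.10 and 5.12, applied in each structure for the open symbols, therefore contain the Modularity and Totality theorems of Denecker and Ternovska. Theorem 6.1 also shows that no graph condition guaranteeing both modularity and totality can be weaker than theirs.

Signs are essential to the improvement. If every edge occurs with both signs, every cycle can be made even, and (Mod) alone is equivalent to (b).

### 6.2 Completion

A two-valued structure $M$ satisfies the *completion* of $\Delta$ if $\varphi_p^M=M(p)$ for all $p$. Denecker and Ternovska prove that a definition is equivalent to its completion if it has a reduction without cycles or rays. Odd cycles can be allowed here as well. For finite normal programs, this already follows from Fages [1994] and the results cited in Section 2.3.

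**Theorem 6.2 (completion).** *The graph $G$ has no even cycle and no ray if and only if every definition on $V$ conforming to $G$ has the same two-valued models as its completion.*

*Proof.* Models of $\Delta$ always satisfy the completion, as noted in the proof of Lemma 3.1.

Suppose that $G$ has no even cycle and no ray, and let $M$ satisfy the completion. An edge $e$ leaving $p$ with $\ell_e^M=M(p)$ cannot be a negative loop, and there are no positive loops. So Proposition 4.2 gives $\varphi_p^{M[\{p\}:\mathbf u]}=M(p)$, whence $M\models\Delta_{\{p\}}$. The partition into singletons satisfies (Mod), so $M\models\Delta$.

Conversely, the test definition of an even cycle or a ray has two models of its completion, given by the two consistent colourings. At most one of them is a model of the definition. ∎

### 6.3 Finite Graphs

Call a set of atoms a *core* if it is the vertex set of a strongly connected snare. Single atoms are cores.

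**Proposition 6.3.** *If $V$ is finite, a cover is safe if and only if every core lies in a module. In particular, the maximal cores form a safe cover that refines every safe cover.*

*Proof.* The only non-empty closed set of a strongly connected snare is its whole vertex set. Conversely, a minimal non-empty closed set of any snare is a core. ∎

**Theorem 6.4 (complexity).** *For explicitly given finite signed graphs, deciding whether a cover is safe is coNP-complete, and so is deciding whether a partition satisfies (Tot). Both problems are already hard for partitions into two modules.*

*Proof.* Failure of safety is witnessed by a strongly connected snare that lies in no module. Failure of (Tot) is witnessed by a cycle. Both witnesses can be checked in polynomial time.

For hardness we use the following result of Fortune et al. [1980]. Given a directed graph $D$ and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

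Make all edges of $D$ positive. Add a vertex $z$, a positive edge $t_2\to z$, and negative edges $z\to s_1$ and $t_1\to s_2$. The two modules are $\{z\}$ and the vertex set of $D$. A cycle has a crossing edge exactly when it passes through $z$. Such a cycle is even exactly when it uses the negative edge $t_1\to s_2$. So (Mod) fails if and only if the two disjoint paths exist.

For (Tot), use the same graph with $z\to s_1$ made positive. ∎

## 7. Conclusion

Safety characterises the decompositions that a signed dependency graph guarantees to be correct under the well-founded semantics. For disjoint modules, the only obstacles are even cycles that meet two modules and rays that change module infinitely often. Preservation of totality obeys a different condition, and reduction partitions correspond exactly to the case in which both conditions hold. Our totality theorem is restricted to partitions, and we leave its extension to overlapping modules open.
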